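\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FN}{\mathfrak{N}}
\newcommand{\FZ}{\mathfrak{Z}}
\newcommand{\Lo}{\mathbf{L}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Alt}{\mathbf{Alt}}
\newcommand{\BIT}{\mathbf{BIT}}
\newcommand{\FOR}{\mathbf{FOR}}
\newcommand{\tl}{\mathrm{tl}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{About the number of variables needed by unifiers in the modal logics
of deterministic frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unifier of a modal formula is a substitution that turns it into a theorem,
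possibly by introducing new variables. Given a logic $\Lo$ and $n\geq1$, we ask
for the least $\pi$ such that every unifier of a formula in $n$ variables is an
instance of a unifier of that formula using $\pi$ variables. For elementary
unification, we compute this number in every consistent normal extension $\Lo$ of
$\Alt_1$. It is exactly $2n$ when $\Lo$ is not tabular, in particular for $\Alt_1$
and for the next fragment of linear temporal logic. It is $n$ or $n+1$ when $\Lo$
is tabular, and we determine which. By contrast, we give a formula in one variable
for which no finite number suffices in $\K$, or in any other normal logic
contained in $\Alt_2$.
\end{abstract}

\section{Introduction}

A unifier of a formula $\varphi$ in a modal logic $\Lo$ is a substitution that
turns $\varphi$ into a theorem of $\Lo$. A set of unifiers of $\varphi$ is
complete when every unifier of $\varphi$ is an instance of one of its members.
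Such a set is a list of parametrizations of the solutions of $\varphi$. The
unification type of $\Lo$ measures how many parametrizations are needed. Here we
ask how many \emph{variables} they need.\footnote{All logics in this paper are
normal. Unification is elementary, that is, without constants, and substitutions
are compared on the variables of the problem only. We refer to~\cite{BRV} for
basic modal logic.}

The question comes from a lemma of Balbiani, Gencer, Rostamigiv and
Tinchev~\cite{BGRT20}. They call a unifiable formula \emph{$\pi$-reasonable} if
its unifiers in at most $\pi$ variables form a complete set. In order to show that
$\Alt_1+\square^d\bot$ is unitary for $d\geq2$, they prove that its unifiable
formulas in $n$ variables are $n$-reasonable. Let $\pi_\Lo(n)$ be the least $\pi$
such that all $\Lo$-unifiable formulas in $n$ variables are $\pi$-reasonable. The
bound $\pi_\Lo(n)\leq n$ of~\cite{BGRT20} does not depend on $d$. One may
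therefore wonder what remains of it when the axiom $\square^d\bot$ is dropped, and
what it owes to determinism.

Earlier results give the following picture. Projective unifiers use no new
variables, so $\pi_\Lo(n)\leq n$ in logics with projective approximations. These
include $\mathbf{K4}$, $\mathbf{S4}$ and $\mathbf{GL}$, by
Ghilardi~\cite{Ghilardi}, and $\K+\square^d\bot$, by Lukashov~\cite{Lukashov} (see
also~\cite{BGRT23}). Dzik, Kost and Wojtylak~\cite{DKW1,DKW2} characterize the
locally tabular logics with finitary or unitary unification by a condition that
provides some bound on the number of variables. They also show that new variables
are unavoidable in unitary non-projective intermediate logics. In another
direction, Abbadini and Spada~\cite{AS} determine the unification type of
\L ukasiewicz logic when the number of variables is bounded in advance. These
results do not apply to $\K$ and $\Alt_1$, which are not locally tabular and are
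nullary~\cite{Jerabek,BT}. Nullarity does not settle the question either:
Je\v{r}\'abek's nullary formula $x\rightarrow\square x$ has a complete set of
$\K$-unifiers in one variable.

We compute $\pi_\Lo(n)$ for all consistent $\Lo\supseteq\Alt_1$ and all $n\geq1$
(Proposition~\ref{main}), and we show that determinism is essential
(Proposition~\ref{branching}).
\begin{itemize}
\item If $\Lo\supseteq\Alt_1$ is not tabular then $\pi_\Lo(n)=2n$. This covers
$\Alt_1$ and $\Alt_1+\lozenge\top$, the next fragment of linear temporal logic.
\item If $\Lo\supseteq\Alt_1$ is consistent and tabular then $\pi_\Lo(n)$ is $n$
or $n+1$, according to an explicit condition on the frames for $\Lo$.
\item If $\K\subseteq\Lo\subseteq\Alt_2$, where $\Alt_2$ is the logic of the
frames whose points have at most two successors, then one fixed unifiable formula
in one variable is $\pi$-reasonable for no $\pi$.
\end{itemize}
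So every complete set of $\K$-unifiers of this last formula involves infinitely
many variables. To our knowledge, it was not known for any of $\Alt_1$,
$\Alt_1+\lozenge\top$ and $\K$ whether $\pi_\Lo(n)$ is finite.

On deterministic frames, substitutions act as one-sided sliding block
codes~\cite{LM}. In the language of de Bruijn graphs, this point of view underlies
the work of van Gool, Marti and Sweering on the decidability of unifiability in
the next fragment (see~\cite{vanGool}). Our upper bound uses Krieger's
markers~\cite{Krieger} and is similar in spirit to Boyle's extension
lemma~\cite{Boyle}. The codes of that lemma may look in both directions, whereas a
modal formula looks in one direction only. The $n$ additional variables make up
for this difference.

\section{Preliminaries}

Intervals are intervals of integers. Let $A,B$ be finite nonempty sets. For
$a\in A^\N$, we write $a[s,t]$ for the word listing the values of $a$ on
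$[s,t]\cap\N$ in increasing order of position, and similarly for half-open
intervals. A number $p\geq1$ is a \emph{period} of a finite word if letters at
distance $p$ in it are equal. A function $f:A^\N\rightarrow B^\N$ is \emph{local},
with \emph{memory} $r$, if $f(a)(t)$ depends only on the word $a[t-r,t]$. Note
that the length of this word determines $\min\{t,r\}$. Local functions are closed
under composition.

We need two known combinatorial facts. The first is a form of Krieger's marker
lemma~\cite{Krieger}, and the second is the existence of covering arrays of
strength two. Their proofs, and those of all lemmas, are in the Appendix.

\begin{proposition}\label{markers}
Let $\ell\geq1$. There are $E\in\N$ and sets $M(a)\subseteq\N$, for $a\in A^\N$,
such that:
\begin{enumerate}
\item distinct elements of $M(a)$ are at distance at least $2\ell$;
\item if $a[s,s+6\ell)$ has no period smaller than $2\ell$ then $|t-s|<2\ell$ for
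some $t\in M(a)$;
\item whether $t\in M(a)$ depends only on the word $a[t-E,t+E]$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{array}
There are $Q\geq1$ and
$\lambda:\{0,\ldots,Q\}\times\{1,\ldots,Q\}\rightarrow B$ such that, whenever
$p\neq p'$, the function $q\mapsto(\lambda(p,q),\lambda(p',q))$ is onto
$B\times B$.
\end{proposition}

\section{Syntax}

For $n\geq1$, let $\FOR_n$ be the set of the formulas built from $x_1,\ldots,x_n$
with $\bot$, $\neg$, $\vee$ and $\square$. The other connectives are
abbreviations. The \emph{degree} of a formula is its modal depth. Let
$\BIT_n=\{0,1\}^n$, and let $0$ and $1$ also denote its two constant tuples. For
$b\in\BIT_n$, let $\chi_b$ be the conjunction of literals that describes $b$. The
logic $\Alt_1$ is $\K+(\lozenge x_1\rightarrow\square x_1)$.

\section{Semantics}

An \emph{$n$-valuation} on a frame $(W,R)$ is a function $W\rightarrow\BIT_n$. A
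formula is \emph{valid at} a point if it is true there under all valuations. A
\emph{dead end} is a point without successors. A logic is \emph{tabular} if it is
the logic of a finite frame.

The frames for $\Alt_1$ are the \emph{deterministic} ones, in which every point
has at most one successor. A rooted deterministic frame is a finite chain leading
to a dead end, an infinite chain, or a lasso. For $m\geq0$ and $p\geq1$, the
\emph{lasso} $\Lambda(m,p)$ consists of a path of $m$ points leading into a cycle
of $p$ further points. It has $\Lambda(m',p)$ as a generated subframe for
$m'\leq m$, and $\Lambda(m,1)$ as a bounded morphic image.

Let $\FN$ and $\FZ$ be the frames on $\N$ and $\Z$ in which $t+1$ sees $t$, and
there are no other edges. Thus formulas look at \emph{smaller} numbers, and $0$ is
a dead end in $\FN$. We rely on Segerberg's theorem~\cite{Segerberg} that every
normal extension of $\Alt_1$ is determined by its finite frames.

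\begin{proposition}\label{dichotomy}
Let $\Lo\supseteq\Alt_1$ be consistent. If $\Lo$ is tabular then there is a finite
bound on the size of its rooted frames. Otherwise $\FZ$ is a frame for $\Lo$, and
there is $d\in\N\cup\{\infty\}$ such that a formula is in $\Lo$ iff it is valid in
$\FN$ at all $t<d$ and at all sufficiently large $t$.
\end{proposition}
\begin{proof}
If there is such a bound then $\Lo$ is determined by finitely many finite frames,
hence tabular. Suppose there is none. A formula of degree $r$ refutable in $\FZ$
is refutable in any deterministic frame with a path of $r+1$ distinct points. So
$\FZ$ is a frame for $\Lo$. The formulas $\square^ix_1$ are then pairwise
inequivalent, and $\Lo$ is not tabular. A formula is valid in $\FZ$ iff it is
valid at all sufficiently large points of $\FN$, and it is then valid in all
lassos. Finally, the finite chains that are frames for $\Lo$ are those with at
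most $d$ points, for some $d\in\N\cup\{\infty\}$.
\end{proof}

\section{Unification}\label{sec:unification}

We use the framework of~\cite{BGRT20}. An \emph{$n$-substitution} is a pair
$(k,\sigma)$ with $k\geq1$ and $\sigma:\FOR_n\rightarrow\FOR_k$ a homomorphism. It
is an \emph{$\Lo$-unifier} of $\varphi\in\FOR_n$ if $\sigma(\varphi)\in\Lo$. We
write $(\pi,\tau)\preccurlyeq_\Lo(k,\sigma)$, and call $\sigma$ an \emph{instance}
of $\tau$, if some $\pi$-substitution $(k,\nu)$ satisfies
\[
\nu(\tau(x_i))\leftrightarrow\sigma(x_i)\in\Lo\qquad(1\leq i\leq n).
\]
Allowing more variables in $\nu$ changes nothing, since they can be replaced by
$\bot$. An $\Lo$-unifiable $\varphi\in\FOR_n$ is \emph{$\pi$-reasonable} if each
of its $\Lo$-unifiers is an instance of an $\Lo$-unifier of $\varphi$ of the form
$(\pi,\tau)$. This property persists when $\pi$ increases. Let $\pi_\Lo(n)$ be the
least $\pi\geq1$ such that all $\Lo$-unifiable $\varphi\in\FOR_n$ are
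$\pi$-reasonable, or $\infty$ if there is none.

On any frame, $(k,\sigma)$ induces an \emph{operator} $f$ from $k$-valuations to
$n$-valuations: the $i$th bit of $f(a)(t)$ is the truth value of $\sigma(x_i)$ at
$t$ under $a$. A formula $\psi$ is true at $t$ under $f(a)$ iff $\sigma(\psi)$ is
true at $t$ under $a$. Operators commute with restriction to generated subframes,
and $f(a)(t)$ depends only on the values of $a$ within a bounded number of steps
from $t$. On $\FN$, the operators of substitutions are exactly the local
functions, since each possible value of the word $a[t-r,t]$ is described by a
formula.

We always write $f$, $h$ and $g$ for the operators of $\sigma$, $\tau$ and $\nu$,
respectively. If $(\pi,\tau)$ is an $\Lo$-unifier of $\varphi$ and $\nu$ witnesses
$(\pi,\tau)\preccurlyeq_\Lo(k,\sigma)$ then, on every frame for $\Lo$,
\begin{equation}\label{factor}
h\circ g=f,\quad\text{and $\varphi$ is true everywhere under $h(c)$ for every
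$\pi$-valuation $c$.}
\end{equation}
The lower bounds below exploit the fact that $c$ need not be of the form $g(a)$.

\section{About the tabular logics of deterministic frames}

In this section, $\Lo\supseteq\Alt_1$ is consistent and tabular, and $n\geq1$. We
extend the chains of~\cite{BGRT20} to infinite words.

The \emph{tail} $\tl(w)$ of a finite or infinite word $w$ with at least two
letters is obtained by deleting its first letter. We call $w$ a
\emph{predecessor} of $\tl(w)$. The nonempty suffixes of a word form a
deterministic frame in which a word sees its tail. Let $W_k$ be the set of the
nonempty words over $\BIT_k$ whose frame of suffixes is a frame for $\Lo$. By
Proposition~\ref{dichotomy}, $W_k$ is a finite frame for $\Lo$. We equip it with
the valuation that gives each word its first letter.

Given a $k$-valuation on a frame for $\Lo$, the word read along the maximal path
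from a point belongs to $W_k$, because its frame of suffixes is a bounded morphic
image of a generated subframe. The point and the word satisfy the same formulas.
Hence the formulas of $\FOR_k$ true throughout $W_k$ are those in $\Lo$. Moreover,
every subset of $W_k$ is definable.

It follows that $n$-substitutions $(k,\sigma)$, up to equivalence in $\Lo$,
correspond to bounded morphisms $f:W_k\rightarrow W_n$, which we simply call
\emph{morphisms}. A morphism is specified by choosing freely the first letter of
each $f(w)$. The relation $\preccurlyeq_\Lo$ becomes factorization $f=h\circ g$.
The unifiers of $\varphi$ are the morphisms with image in the set $X_\varphi$ of
the words all of whose suffixes satisfy $\varphi$. Every subset of $W_n$ closed
under $\tl$ is of the form $X_\varphi$.

An infinite word has \emph{height} $m$ and \emph{cycle length} $p$ if its frame of
suffixes is $\Lambda(m,p)$. It is \emph{periodic} if $m=0$, and it then has
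exactly one periodic predecessor. If $m\geq1$, it has a predecessor in $W_k$ iff
$\Lambda(m+1,p)$ is a frame for $\Lo$. Morphisms preserve lengths, do not increase
heights, and replace cycle lengths by divisors.

Call $Y\subseteq W_\pi$ \emph{full} if every word of $Y$ with a predecessor in
$W_\pi$ has one in $Y$. This is a version of Ghilardi's extension
property~\cite{Ghilardi}. When $Y$ is the image of a morphism, the condition holds
automatically for finite words and for periodic words.

\begin{lemma}\label{full}
Let $f:W_k\rightarrow W_n$ and $g:W_k\rightarrow W_\pi$ be morphisms. If $g(W_k)$
is full and $f(w)$ is determined by $g(w)$ then $f=h\circ g$ for some morphism
$h:W_\pi\rightarrow W_n$ with the same image as $f$.
\end{lemma}

The value of $\pi_\Lo(n)$ depends on the following condition.
\begin{itemize}
\item[$(\dagger)$] Either $\Lambda(3,1)$ is a frame for $\Lo$, or $\Lambda(2,1)$
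and some $\Lambda(1,p)$ with $p\geq2$ are both frames for $\Lo$.
\end{itemize}

\begin{proposition}\label{tab:upper}
We have $n\leq\pi_\Lo(n)\leq n+1$. If $(\dagger)$ fails then $\pi_\Lo(n)=n$.
\end{proposition}
\begin{proof}
The identity of $W_n$ unifies $\top$, and it does not factor through the smaller
set $W_\pi$ when $\pi<n$. For the upper bounds, let $f:W_k\rightarrow W_n$ be a
morphism. We construct $g$ as required by Lemma~\ref{full}.

Let $e:W_k\rightarrow\{0,1\}$ take the value $1$ at exactly one point of each
cycle. At a word $w$ of height $1$, let it differ from its value at the periodic
predecessor of $\tl(w)$. Its other values are arbitrary. Define
$g:W_k\rightarrow W_{n+1}$ by appending the bit $e(w)$ to the first letter of
$f(w)$. Then $g(w)$ determines $f(w)$. Since $g$ preserves heights and cycle
lengths, its image is full. So $\pi_\Lo(n)\leq n+1$.

Now suppose that $(\dagger)$ fails.

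\medskip\noindent\textbf{Case $\Lambda(2,1)$ is not a frame for $\Lo$.}
Then no non-periodic infinite word has a predecessor in $W_n$, and we take $g=f$.

\medskip\noindent\textbf{Case $\Lambda(2,1)$ is a frame for $\Lo$.}
Then the non-periodic infinite words have cycle length $1$ and height $1$ or $2$.
Those of height $1$ have predecessors, and those of height $2$ do not. Call
$b\in\BIT_n$ \emph{deficient} if $f(W_k)$ contains a word $b^*b^\omega$ with
$b^*\neq b$ and no predecessor in $f(W_k)$. Fix one such $b^*$ for each deficient
$b$. Define $g:W_k\rightarrow W_n$ as follows. If $w$ has height $1$ and
$f(w)=b^\omega$ with $b$ deficient, the first letter of $g(w)$ is $b^*$.
Otherwise it is the first letter of $f(w)$.

Call $w$ \emph{special} if it is non-periodic and $f(w)$ ends in $b^\omega$ with
$b$ deficient. If $w$ is not special then $g(w)=f(w)$. If $w$ is special of height
$1$ then $f(w)\neq b^*b^\omega$, since $w$ has a predecessor. Consequently $f(w)$
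is always recovered from $g(w)$ by replacing the suffix $b^*b^\omega$ with $b$
deficient, if there is one, by $b^\omega$. Moreover, $g$ preserves the height of
special words.

Suppose $g(w)$ has height $1$. If $w$ is special then it has height $1$, so it has
a predecessor, which $g$ maps to a predecessor of $g(w)$. If not, $g(w)=f(w)$ ends
in $b^\omega$ with $b$ not deficient. It then has a predecessor $f(w')$, and
$f(w')=g(w')$. Hence $g(W_k)$ is full.
\end{proof}

\begin{proposition}\label{tab:lower}
If $(\dagger)$ holds then $\pi_\Lo(n)=n+1$.
\end{proposition}
\begin{proof}
Let $H(p)$ be the greatest $m$, if any, such that $\Lambda(m,p)$ is a frame for
$\Lo$. In each case below we choose $y\in W_n$ whose predecessors have no
predecessors, and we let $X$ be $W_n$ without the predecessors of $y$. Then $X$ is
closed under $\tl$. We give a morphism $f:W_{n+1}\rightarrow X$ and refute the
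existence of morphisms $g:W_{n+1}\rightarrow W_n$ and $h:W_n\rightarrow X$ with
$f=h\circ g$. For this it suffices to find $w$ such that $f(w)=y$ and $g(w)$ has a
predecessor, since $h$ would map that predecessor outside $X$.

\medskip\noindent\textbf{Case $H(1)\geq3$, or $H(p)\geq2$ for some $p\geq2$.}
Take $p=1$ in the first alternative. Put $H=H(p)$ and $N=2^n$. Let $z\in W_n$ be
periodic of cycle length $p$, with predecessors $z_1,\ldots,z_N$, where $z_1$ is
periodic. Choose $y=y_1$ of height $H-1$ with $\tl^{H-1}(y_1)=z_1$. For $i\geq2$,
choose $y_i\in X$ with $\tl^{H-1}(y_i)=z_i$. This is possible because we only need
$\tl(y_i)\neq y$. If $p\geq2$, that follows from $z\neq z_1$. If $H\geq3$, there
are at least two choices for $\tl(y_i)$.

Let $u\in W_{n+1}$ be periodic of cycle length $p$. Among its $2N-1$ non-periodic
predecessors, choose distinct $u_1,\ldots,u_N$. Define $f(w)$ by the first
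applicable clause:
\begin{itemize}
\item if $\tl^j(w)=u_i$, so that $j\leq H-1$, then $f(w)=\tl^{H-1-j}(y_i)$;
\item if $\tl^j(w)=u$ then $f(w)$ is the periodic word $z'$ with $\tl^j(z')=z$;
\item otherwise $f(w)$ is the word of $0$'s of the same length as $w$.
\end{itemize}
This is a morphism into $X$. Suppose $f=h\circ g$. As $h(g(u))=z$, the periodic
word $g(u)$ has cycle length $p$. As $h(g(u_i))=z_i$, the $g(u_i)$ are $N$
distinct predecessors of $g(u)$. So one of them is periodic, and it can only be
$g(u_1)$. Take $w$ with $\tl^{H-1}(w)=u_1$. Then $f(w)=y$, and $g(w)$ has cycle
length $p$ and height less than $H$. Hence $g(w)$ has a predecessor.

\medskip\noindent\textbf{Case $H(1)=2$ and $H(p)=1$ for some $p\geq2$.}
Let $y=10^\omega$. Let $f_0:W_{n+1}\rightarrow X$ erase the last bit of every
letter and then, if the result is infinite, replace it by the periodic word that
agrees with it at all large positions. Choose a periodic $u$ of cycle length $p$
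with $f_0(u)=0^\omega$, and a non-periodic predecessor $w$ of $u$. Since $w$ has
no predecessor, changing the value of $f_0$ at $w$ to $y$ gives a morphism $f$.

Suppose $f=h\circ g$. Every periodic word of $W_n$ is the image under $f$ of a
periodic word. So $h$ maps the finite set of the periodic words of $W_n$ onto
itself, hence injectively. Since $h(g(u))=0^\omega=h(\tl(g(u)))$, the word $g(u)$
has cycle length $1$. Thus $g(w)$ has cycle length $1$ and height at most $1$, and
it has a predecessor.

\medskip\noindent By $(\dagger)$, one of the two cases applies.
\end{proof}

\section{Main result}\label{sec:main}

We turn to the non-tabular logics. Let $n\geq1$.

\begin{proposition}\label{upper}
If $\Lo\supseteq\Alt_1$ is consistent and not tabular then $\pi_\Lo(n)\leq2n$.
\end{proposition}
\begin{proof}
Let $(k,\sigma)$ be an $\Lo$-unifier of a formula $\varphi\in\FOR_n$ of degree
$m$. Put $A=\BIT_k$ and $B=\BIT_n$, and let $f:A^\N\rightarrow B^\N$ be the
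operator of $\sigma$ on $\FN$. Say that $w\in B^\N$ is \emph{legal at $t$} if
$w[t-m,t]=f(a)[t-m,t]$ for some $a\in A^\N$, and \emph{legal} if it is legal at
every $t$. In Sections~\ref{sec:g} and~\ref{sec:h} we construct local functions
\[
g:A^\N\rightarrow(B\times B)^\N,\qquad h:(B\times B)^\N\rightarrow B^\N
\]
such that $h\circ g=f$ and every $h(c)$ is legal.

Since $B\times B=\BIT_{2n}$, these are the operators of a $2n$-substitution
$(k,\nu)$ and of an $n$-substitution $(2n,\tau)$. The formulas
$\nu(\tau(x_i))\leftrightarrow\sigma(x_i)$ are valid in $\FN$. By legality,
$\tau(\varphi)$ is valid at every point of $\FN$ at which $\sigma(\varphi)$ is
valid. By Proposition~\ref{dichotomy}, $(2n,\tau)$ is an $\Lo$-unifier of
$\varphi$ and $(2n,\tau)\preccurlyeq_\Lo(k,\sigma)$.
\end{proof}

For the converse, observe that if $c$ agrees with $g(a)$ from some point on, then
$h(c)$ must eventually agree with $f(a)$. We design $\varphi$ so that this can be
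guaranteed only if a single letter of $g(a)$ specifies two independent letters of
$\BIT_n$.

\begin{proposition}\label{lower}
If $\Lo\supseteq\Alt_1$ is consistent and not tabular then $\pi_\Lo(n)\geq2n$.
\end{proposition}
\begin{proof}
Take $Q$ and $\lambda$ from Proposition~\ref{array} for $B=\BIT_n$. Let
$\ell=Q+3$. For $1\leq q\leq Q$, let $\code(q)=0\,1^{q+1}\,0^{Q+1-q}$, a word of
length $\ell$ over $B$. For an $n$-valuation $w$ on $\FN$ or $\FZ$, let
$\st_w(t)=q$ if the values of $w$ on $(t-\ell,t]$ spell $\code(q)$, and
$\st_w(t)=0$ if they spell no code. Let $\kappa_p\in\FOR_n$ be true at $t$ under
$w$ iff $\st_w(t)=p$, and put
\[
\varphi=\bigwedge_{0\leq p\leq Q}\ \bigwedge_{1\leq q\leq Q}
\bigl(\kappa_q\wedge\lozenge^{\ell+1}\kappa_p\rightarrow
\lozenge^{\ell}\chi_{\lambda(p,q)}\bigr).
\]

Choose $k$ with $2^k>Q$ and regard $0,\ldots,Q$ as elements of $\BIT_k$. Given a
$k$-valuation $a$, say that $t$ \emph{fires} $q\in\{1,\ldots,Q\}$ if the values of
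$a$ on $[t-\ell,t]$ spell $0^\ell q$. The intervals $[t,t+\ell]$ attached to
firing points are disjoint. Define $y=f(a)$ as follows. If $t$ fires $q$ then $y$
spells $\code(q)$ on $(t,t+\ell]$, and $y(t)=\lambda(p,q)$, where $p$ is the
number fired by $t-\ell-1$, or $0$ if there is none. Elsewhere $y$ is $0$. This
rule is local, so it defines a substitution $(k,\sigma)$.

At a firing point, the letter of $y$ has the letter $0$ on both sides. Hence the
maximal blocks of at least two $1$'s in $y$ are those inside the intended codes.
It follows that, for $q\geq1$, we have $\st_y(t)=q$ iff $t-\ell$ fires $q$. So
$\sigma(\varphi)$ is valid in $\FN$, and $(k,\sigma)$ is an $\Lo$-unifier of
$\varphi$.

Suppose it is an instance of an $\Lo$-unifier $(\pi,\tau)$ with $\pi<2n$. We
use~\eqref{factor} on $\FZ$. For $j\geq0$, let $t_j=j(\ell+1)$. We shall choose
$q_0,q_1,\ldots\in\{1,\ldots,Q\}$ successively. Let $a(t_j)=q_j$, and let $a$ be
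$0$ elsewhere, so that $t_j$ fires $q_j$. Let $a_0$ be constantly $0$. Let $c$
equal $g(a_0)$ at the points $t\leq\ell$ and $g(a)$ at the points $t>\ell$. Put
$w=h(c)$ and $p_j=\st_w(t_j+\ell)$. The values of $g(a)$, $c$ and $w$ before
$t_{j+1}$ depend only on $q_0,\ldots,q_j$. We arrange that $p_j\neq q_j$ for all
$j$.

Up to $\ell$, the sequence $w$ equals $h(g(a_0))=f(a_0)$, which is constantly $0$.
So $p_0=0$, and we take $q_0=1$. Assume $q_0,\ldots,q_j$ have been chosen, with
$p_j\neq q_j$. For each candidate $q$ for $q_{j+1}$, let $\beta(q)\in\BIT_\pi$ be
the resulting value of $g(a)(t_{j+1})=c(t_{j+1})$. As all earlier values are
fixed, both
\[
h(g(a))(t_{j+1})=\lambda(q_j,q)\qquad\text{and}\qquad w(t_{j+1})
\]
are functions of $\beta(q)$. If $w(t_{j+1})=\lambda(p_j,q)$ held for every
candidate, the pair $(\lambda(q_j,q),\lambda(p_j,q))$ would take at most
$2^\pi<|B|^2$ values, contrary to the choice of $\lambda$. So we can choose
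$q_{j+1}$ with $w(t_{j+1})\neq\lambda(p_j,q_{j+1})$. Since $\varphi$ is true at
$t_{j+1}+\ell$ under $w$, we get $p_{j+1}\neq q_{j+1}$.

On the other hand, $c$ and $g(a)$ agree after $\ell$. Hence $w$ and $f(a)$ agree
at all large points, and $p_j=q_j$ for large $j$. This is a contradiction.
\end{proof}

Propositions~\ref{tab:upper}--\ref{lower} together give our main result.

\begin{proposition}\label{main}
For every consistent normal extension $\Lo$ of $\Alt_1$ and every $n\geq1$,
\[
\pi_\Lo(n)=
\begin{cases}
n&\text{if $\Lo$ is tabular and $(\dagger)$ fails,}\\
n+1&\text{if $\Lo$ is tabular and $(\dagger)$ holds,}\\
2n&\text{if $\Lo$ is not tabular.}
\end{cases}
\]
\end{proposition}

\section{Construction of the function $g$ of Section~\ref{sec:main}}\label{sec:g}

Let $A$, $B$, $f$ and $m$ be as in the proof of Proposition~\ref{upper}. Let $r$
be a memory of $f$, and put $\ell=m+r+1$. For $a\in A^\N$ and $S\subseteq\N$, let
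$a|S$ equal $a$ on $S$ and $0$ elsewhere. Let $o$ be the image under $f$ of the
constant sequence $0$. Two sequences $w,w'$ \emph{meet at $t$} if
$w[t-m,t]=w'[t-m,t]$. By the choice of $\ell$,
\begin{equation}\label{meet}
\text{if $a$ and $a'$ agree on $[t,t+\ell)$ then $f(a)$ and $f(a')$ meet at
$t+\ell-1$.}
\end{equation}

The first component of $g(a)$ will be $f(a)$. The second will be a legal sequence
that travels back and forth between $o$ and $f(a)$. Take $E$ and $M$ from
Proposition~\ref{markers}, let $D=\max\{E,8\ell\}$, and put
\[
S(a)=\bigcup_{t\in M(a)}[t+D+\ell,\,t+D+2\ell),\qquad
g(a)=\bigl(f(a),\,f(a|S(a))\bigr).
\]

\begin{proposition}\label{g}
The function $g$ is local. If $g(a)=(y,z)$ and $t\in M(a)$ then $z$ meets $o$ at
$t+D+\ell-1$ and meets $y$ at $t+D+2\ell-1$.
\end{proposition}
\begin{proof}
Since $D\geq E$, whether $s\in S(a)$ depends only on the word
$a[s-D-2\ell-E,s]$. So $g$ is local. By the spacing of $M(a)$, the interval
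$[t+D,t+D+\ell)$ is disjoint from $S(a)$, whereas the next $\ell$ points belong to
$S(a)$. Now apply~\eqref{meet} twice.
\end{proof}

\section{Construction of the function $h$ of Section~\ref{sec:main}}\label{sec:h}

We keep the notation of Section~\ref{sec:g}. Let $T=D+4\ell$, and let $c=(y,z)$ be
any element of $(B\times B)^\N$. A point $t$ is \emph{good} if
$c[t-T,t]=g(a)[t-T,t]$ for some $a$. Both $y$ and $z$ are legal at every good
point. A \emph{run} is a maximal interval $I=[s,e]$ of good points, where $e$ may
be $\infty$. It is \emph{long} if $s=0$ or $e\geq s+5\ell$.

The sequence $h(c)$ will move from $o$ to $y$ during a long run and return to $o$
after it. The component $z$ shows the way near markers. Where markers are missing,
the data are periodic and $y$ can be predicted. Fix a long run $I=[s,e]$.

\medskip\noindent\textbf{A sequence $u_I$ on $[0,e]$.}
If $s=0$, let $u_I=y$. Suppose $s>0$. Let $a^*$ be the lexicographically least
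sequence such that
\begin{itemize}
\item $a^*$ is $0$ outside $[s,s+6\ell)$,
\item $a^*[s,s+6\ell)$ has a period smaller than $2\ell$,
\item $f(a^*)$ agrees with $y$ on $[s+r,s+5\ell)$.
\end{itemize}
If there is none, let $a^*$ be constantly $0$. Put
$v=f(a^*|[s+5\ell,s+6\ell))$. Then $v$ is legal, and it agrees with $o$ outside
$[s+5\ell,s+6\ell+r)$. Let $t_1=s+6\ell-1$.
\begin{itemize}
\item[(A)] If $t_1\leq e$ and $v$ meets $y$ at $t_1$ then $u_I$ copies $v$ up to
and including $t_1$, and copies $y$ afterwards.
\item[(B)] Otherwise, $u_I$ copies $v$ up to and including the first
$t_2\in(t_1,e]$ at which $v$ meets $z$. It then copies $z$ up to and including the
first $t_3\in(t_2,e]$ at which $z$ meets $y$, and copies $y$ afterwards. If $t_2$
or $t_3$ does not exist, $u_I$ keeps copying the current sequence.
\end{itemize}
We switch between two sequences only at a point where they meet. So, by induction
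on $t\leq e$, the sequence $u_I$ meets at $t$ the sequence it is copying. Since
$y$ and $z$ are copied at good points only, $u_I$ is legal at every $t\leq e$.

\begin{lemma}\label{catch}
If $s+T\leq e$ then $u_I$ agrees with $y$ on $[s+T,e]$.
\end{lemma}

\noindent\textbf{An extension $w_I$ of $u_I$ to $\N$.}
If $e=\infty$, let $w_I=u_I$. Otherwise, let $a^\circ$ be the lexicographically
least sequence that is $0$ outside $[e-m-r,e]$ and is such that $f(a^\circ)$ meets
$u_I$ at $e$. It exists because $u_I$ is legal at $e$. Let $w_I$ copy $u_I$ on
$[0,e]$ and $f(a^\circ)$ afterwards.

The \emph{zone} of $I$ is $[s+5\ell,e+r]$ if $s>0$, and $[0,e+r]$ if $s=0$. By
construction, $w_I$ is legal and agrees with $o$ outside the zone of $I$. Zones of
distinct long runs are at distance more than $5\ell-r>m$.

\medskip\noindent\textbf{The sequence $h(c)$.}
Let $h(c)$ agree with $w_I$ on the zone of each long run $I$, and with $o$ outside
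all zones.

\begin{lemma}\label{local}
The function $h$ is local.
\end{lemma}

\begin{proposition}
Every $h(c)$ is legal, and $h\circ g=f$.
\end{proposition}
\begin{proof}
An interval $[t-m,t]$ intersects at most one zone. On this interval, $h(c)$
therefore agrees with $o$ or with some $w_I$, and these are legal. If $c=g(a)$
then $\N$ is a run, so $h(c)=y=f(a)$.
\end{proof}

This completes the proof of Proposition~\ref{upper}.

\section{About frames with two successors}

Write $x$ for $x_1$. Let $\varepsilon=\lozenge\square\bot$, and put
\[
\gamma=\lozenge(\varepsilon\wedge x)\wedge\square(\varepsilon\vee x),\qquad
\varphi_0=(\varepsilon\wedge\square\neg x)\rightarrow
\bigl(x\leftrightarrow\lozenge(\neg\varepsilon\wedge\gamma)\bigr).
\]
A point is \emph{flagged} if it sees a dead end, that is, if it satisfies
$\varepsilon$. Otherwise it is \emph{plain}. One can read $\varphi_0$ as
describing a circuit. A plain point is a gate computing $\gamma$, and a flagged
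point that sees it must display the result, unless the gate raises an alarm by
making $x$ true. As a formula has finite degree, a unifier must use alarms to
interrupt long computations. We shall see that placing the alarms can require any
number of variables.

\begin{proposition}\label{branching}
Let $\K\subseteq\Lo\subseteq\Alt_2$. For every $k\geq3$, the formula $\varphi_0$
has an $\Lo$-unifier $(k,\sigma)$ that is not an instance of any $\Lo$-unifier
$(\pi,\tau)$ of $\varphi_0$ with $\pi<k$. Hence $\varphi_0$ is $\pi$-reasonable
for no $\pi$, and $\pi_\Lo(1)=\infty$.
\end{proposition}
\begin{proof}
Let $P=2^k-1$ and $N=P^2$. Identify $\BIT_k$ with $\{0,\ldots,P\}$. Given a
$k$-valuation $a$, call $a(t)$ the \emph{rank} of $t$. A \emph{thread} of length
$j$ is a sequence $t_0,\ldots,t_j$ of plain points such that each $t_{i+1}$ is a
successor of a flagged successor of $t_i$. It is \emph{cut} if, for some
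$i\leq i'\leq j$, a plain successor of $t_{i'}$ has greater rank than $t_i$. Any
segment of an uncut thread is uncut.

\medskip\noindent\textbf{The unifier.}
Some $\theta\in\FOR_k$ says that an uncut thread of length $N$ starts at the
current point. Indeed, take the disjunction, over all ranks $r_0,\ldots,r_N$, of
the formulas asserting a thread with these ranks whose $i$th point has only plain
successors of rank at most $\min\{r_0,\ldots,r_i\}$. By downward induction on $r$,
define
\[
\alpha_r=\chi_r\wedge\Bigl(\chi_0\vee\theta\vee
\bigvee_{j\leq2N+1}\ \bigvee_{r'>r}\lozenge^j\alpha_{r'}\Bigr),
\]
and let $\alpha=\alpha_0\vee\ldots\vee\alpha_P$. Next, let $\zeta_0=\bot$ and
\[
\zeta_{i+1}=\neg\varepsilon\wedge\Bigl(\chi_0\vee\bigl(\neg\alpha\wedge
\square(\varepsilon\vee\alpha)\wedge
\lozenge(\varepsilon\wedge\lozenge\zeta_i)\bigr)\Bigr).
\]
Finally, let
$\sigma(x)=(\neg\varepsilon\wedge\alpha)\vee(\varepsilon\wedge\lozenge\zeta_{N+1})$.

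\begin{lemma}\label{unifies}
$\sigma(\varphi_0)\in\K$.
\end{lemma}

Suppose $(k,\sigma)$ is an instance of an $\Lo$-unifier $(\pi,\tau)$ with $\pi<k$.
By a \emph{tree} we mean a finite irreflexive intransitive tree whose points have
at most two successors, equipped with a $k$-valuation, always written $a$. Trees
are based on frames for $\Lo$, so~\eqref{factor} applies. The root has depth $0$.
A $\pi$-valuation on a tree is \emph{$d$-correct} if it agrees with $g(a)$ at all
points of depth less than $d$. A tree is \emph{tame} if it has no uncut thread of
length $N$. In a tame tree, $\alpha$ holds at the points of rank $0$ only. So
$f(a)$ makes $x$ false at the plain points of positive rank.

\medskip\noindent\textbf{Tokens.}
Let $1\leq j<P$. A \emph{$j$-token of depth $d$} is a tame tree whose root is
plain, is not a dead end and has rank greater than $j$, together with a
$d$-correct $c$ such that $h(c)$ makes $x$ true at the root.

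There is a $j$-token of depth $0$. Take a path of three points of rank $P$, and
let $c=g(a')$, where $a'$ gives the root rank $0$. The depth of a token is at most
the degree of $\tau(x)$, since $h(g(a))$ makes $x$ false at its root. So we can
fix a $j$-token $\cS_j$ of greatest possible depth $d_j$. By maximality:
\begin{itemize}
\item[(i)] If the root of a tame tree is plain, is not a dead end and has rank
greater than $j$, then $h(c)$ makes $x$ false there for every $(d_j+1)$-correct
$c$.
\end{itemize}

\noindent\textbf{Joins.}
Let $\cT,\cT'$ be trees such that the root of $\cT$ is flagged and the root of
$\cT'$ is not a dead end. The tree $J_i(\cT,\cT')$ consists of disjoint copies of
$\cT$ and $\cT'$ and of three new points. Its root has rank $P$ and sees a new
dead end of rank $P$ and a new point of rank $i$, its \emph{gate}. The gate sees
the roots of $\cT$ and $\cT'$. Thus the gate is plain and the new root is flagged.
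\begin{itemize}
\item[(ii)] Suppose $c$ agrees with $g(a)$ at the new dead end, and $h(c)$ makes
$x$ false at the gate. Under $h(c)$, the value of $x$ at the new root is then the
disjunction of its values at the roots of $\cT$ and $\cT'$ if the root of $\cT'$
is flagged, and their conjunction if it is plain.
\end{itemize}
Indeed, $h(c)$ agrees with $f(a)$ at the new dead end, so $x$ is false there too.
By $\varphi_0$, the value of $x$ at the root is the value of $\gamma$ at the gate.

\medskip\noindent\textbf{Wires.}
A \emph{$j$-wire of age $s$} is a tree with two $\pi$-valuations $c,c'$ such that:
\begin{itemize}
\item[(a)] the tree is tame, it has the form $J_P(\cT,\cS_j)$, and the uncut
threads starting at its gate have length less than $jP$;
\item[(b)] $c$ and $c'$ are $(d_j+1)$-correct, and they agree at all points of
depth less than $s$;
\item[(c)] at the root, $x$ is true under $h(c)$ and false under $h(c')$.
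\end{itemize}
By (ii) applied to $g(a)$, the valuation $f(a)$ makes $x$ false at the root of any
tree satisfying (a).

There is a $j$-wire of age $0$. Let $\cT$ be a point of rank $P$ seeing only a
dead end of rank $0$, so that $f(a)$ makes $x$ true at the root of $\cT$. The
threads from the gate of $J_P(\cT,\cS_j)$ have length at most $1$, and (a) holds.
Let $c'=g(a)$. Let $c$ be the valuation of the token on $\cS_j$, and $g(a)$
elsewhere. Then (b) is clear, and (c) follows from (i) and (ii).

By (b) and (c), the age of a wire is at most the degree of $\tau(x)$. For
$1\leq j<P$, fix a $j$-wire $\cV_j$ of greatest possible age, with valuations
$c_j,c'_j$. We shall construct an older one for some $j$.

\medskip\noindent\textbf{An older wire.}
Let $\cU_1=\cV_1$, and $\cU_i=J_P(\cU_{i-1},\cV_i)$ for $2\leq i\leq P-2$. For
$1\leq j<P$, let
\[
\cU^j=J_j(\cU_{P-2},\cV_{P-1}),\qquad\cV^j=J_P(\cU^j,\cS_j).
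\]
The gates of the $P-1$ joins that build $\cV^j$ from the $\cV_i$ and $\cS_j$ are
its \emph{new gates}.

\begin{lemma}\label{threads}
For $1\leq j<P$, the tree $\cV^j$ satisfies \textup{(a)}.
\end{lemma}

The $P-1$ trees $\cU^j$ differ only in the rank of their gate $t$. Since
$2^\pi\leq2^{k-1}<P-1$, there are $j<j'$ for which $g(a)(t)$ is the same. The
valuation $g(a)$ is then the same in $\cU^j$ and in $\cU^{j'}$ on the whole
subtree rooted at $t$.

On $\cV^j$, let $c$ be $c_j$ on $\cV_j$, the valuation of the token on the new
copy of $\cS_j$, and $g(a)$ elsewhere. Define $c'$ in the same way from $c'_j$.
Both are $(d_j+1)$-correct on $\cV^j$ and on the subtree rooted at any new gate.
By (i), $h(c)$ and $h(c')$ make $x$ false at the new gates of rank $P$. They also
make $x$ false at $t$. To see this, apply (i) to the subtree of $\cU^{j'}$ rooted
at $t$: it is tame, its root has rank $j'>j$, and $c,c'$ are $(d_j+1)$-correct on
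it as well.

So (ii) applies to all $P-1$ joins. Under both $h(c)$ and $h(c')$, the variable
$x$ is false at the root of $\cV_i$ for $i\neq j$, and true at the root of the new
copy of $\cS_j$. Hence $x$ has the same value at the root of $\cV^j$ as at the
root of $\cV_j$, which gives (c). As $c$ and $c'$ differ only inside the proper
subtree $\cV_j$, we have obtained a $j$-wire older than $\cV_j$. This is a
contradiction.
\end{proof}

\section{Conclusion}

For elementary unification in the consistent normal extensions of $\Alt_1$, the
number of variables needed by complete sets of unifiers of formulas in $n$
variables is $n$, $n+1$ or $2n$. In $\Alt_2$ and in all weaker normal logics, one
formula in one variable already needs infinitely many. We leave the following
problems open.
\begin{enumerate}
\item Determine $\pi_\Lo(n)$ for $\mathbf{KD}$, $\mathbf{KT}$ and $\mathbf{KB}$.
Our formula $\varphi_0$ depends on points that see dead ends, so it gives no
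information on these logics.
\item Determine the corresponding numbers for unification with constants.
\item The formulas of Proposition~\ref{lower} have degree at least $4^n$.
Determine how many variables are needed in $\Alt_1+\lozenge\top$ for formulas of
fixed degree.
\item Determine whether the least $\pi$ for which a given unifiable formula is
$\pi$-reasonable in $\Alt_1$, or in $\Alt_1+\lozenge\top$, is computable.
\end{enumerate}

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{markers}]
List as $u_1,\ldots,u_q$ the words of length $6\ell$ with no period smaller than
$2\ell$. Let $M_0=\emptyset$. Obtain $M_j$ from $M_{j-1}$ by adding every $t$ such
that $a[t,t+6\ell)=u_j$ and no element of $M_{j-1}$ is at distance less than
$2\ell$ from $t$. Let $M(a)=M_q$. Two occurrences of $u_j$ at distance $p<2\ell$
would give $u_j$ the period $p$. This proves the first property, and the second
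holds by construction. By induction, whether $t\in M_j$ depends only on the part
of $a$ within distance $6\ell+2\ell j$ of $t$. So we can take $E=6\ell+2\ell q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{array}]
Choose the values of $\lambda$ independently and uniformly at random. The
probability of failure is at most $(Q+1)^2|B|^2(1-|B|^{-2})^Q$, which is less than
$1$ for large $Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{full}]
Let $Y=g(W_k)$. The rule $g(w)\mapsto f(w)$ defines a morphism from $Y$ onto
$f(W_k)$. It therefore suffices to find a morphism $\rho:W_\pi\rightarrow Y$ that
is the identity on $Y$.

Send the one-letter words outside $Y$ to a one-letter word of $Y$. If $W_\pi$ has
one-letter words then so do $W_k$ and $Y$. The periodic words outside $Y$ form
whole cycles. Send them to $g(0^\omega)$, noting that $0^\omega\in W_k$ as soon as
$W_\pi$ has an infinite word.

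Treat the remaining words $bw\notin Y$ by induction on length or height. The
function $\rho$ is already a morphism on the suffixes of $w$, and $bw$ is not one
of them. So the word $b\rho(w)$ is read from $bw$ under some valuation of the frame
of suffixes of $bw$. Hence $b\rho(w)\in W_\pi$. By fullness, $\rho(w)$ has a
predecessor in $Y$, which we take as $\rho(bw)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{catch}]
The claim is clear if $s=0$ or if (A) applies, since $t_1<s+T$. Assume that $s>0$
and (B) applies. As $s+T$ is good, $c$ agrees on $[s,s+T]$ with some $g(a)$.

\medskip\noindent\textbf{Case $a[s,s+6\ell)$ has a period $p<2\ell$.}
Then $a|[s,s+6\ell)$ satisfies the three conditions imposed on $a^*$. So $a^*$
satisfies them, with some period $p^*<2\ell$. Let $y^*=f(a^*)$. On
$[s+r,s+6\ell)$, the sequences $y$ and $y^*$ have periods $p$ and $p^*$, and they
agree on $[s+r,s+5\ell)$. They therefore agree on the whole interval, by a weak
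form of the theorem of Fine and Wilf~\cite{FW}. Indeed, for
$t\in[s+5\ell,s+6\ell)$ we have $t-p-p^*>s+r$, and by induction on $t$,
\begin{align*}
y(t)&=y(t-p)=y^*(t-p)=y^*(t-p-p^*)\\
&=y(t-p-p^*)=y(t-p^*)=y^*(t-p^*)=y^*(t).
\end{align*}
By~\eqref{meet}, $v$ meets $y^*$ at $t_1$. So $v$ meets $y$ at $t_1$ and (A)
applies, contrary to our assumption.

\medskip\noindent\textbf{Case $a[s,s+6\ell)$ has no period smaller than $2\ell$.}
Take $t\in M(a)$ with $|t-s|<2\ell$, and let $t'=t+D+\ell-1$. Then
$t'-m=t+D+r>s+6\ell+r$ and $t'+\ell<s+T$. In particular, $v$ meets $o$ at $t'$. By
Proposition~\ref{g}, $z$ meets $o$ at $t'$ and meets $y$ at $t'+\ell$. Hence $t_2$
and $t_3$ exist, with $t_2\leq t'$ and $t_3\leq t'+\ell<s+T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{local}]
Let $R$ be a memory of $g$. Whether $t$ is good depends only on the word
$c[t-T-R,t]$. Indeed, the set of the words $g(a)[t-T,t]$ is the same for all
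$t\geq T+R$, and a smaller $t$ is determined by the length of $c[t-T-R,t]$.

Fix $t$ and let $t^-=t-T-m-r$. We compute $h(c)(t)$ from the word
$c[t^--1-T-R,t]$, measuring all positions from $t$. This word tells us which
points of $[t^--1,t]$ belong to $\N$ and which are good.

The point $t$ can lie in the zone of a run $I=[s,e]$ only if $I$ intersects
$[t-r,t]$. For each such run we know $e'=\min\{e,t\}$. Moreover, either we know
$s$, including whether $s=0$, or we know that $s<t^-$. In the latter case,
$s+T<e'-m$. Now $I$ is long and has $t$ in its zone iff $s=0$ or
$e'\geq s+5\ell$, and we can test this. If no run passes the test then
$h(c)(t)=o(t)$, which depends only on $\min\{t,r\}$.

Suppose $I$ passes the test. By the definition of $a^\circ$, the value $w_I(t)$ is
determined by $t-e'$, $\min\{e',m+r\}$ and the word $u_I[e'-m,e']$. If $s=0$ or
$s<t^-$, this word is $y[e'-m,e']$, by the definition of $u_I$ or by
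Lemma~\ref{catch}. Otherwise it is computed from $c[s,e']$ by rules that are
invariant under translation. Indeed, $a^*$ depends only on $y[s+r,s+5\ell)$, and a
switch at $t_i$ depends only on $c[s,t_i]$ and affects only later values.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{unifies}]
By induction, $\zeta_i\rightarrow\zeta_{i+1}$ is valid. We claim that
$\zeta_{N+2}\rightarrow\zeta_{N+1}$ is valid too. If $i\geq1$, a point satisfying
$\zeta_{i+1}\wedge\neg\zeta_i$ is plain and has positive rank. It therefore
satisfies $\neg\alpha\wedge\square(\varepsilon\vee\alpha)$, and one of its flagged
successors sees a point satisfying $\zeta_i\wedge\neg\zeta_{i-1}$. So a point
satisfying $\zeta_{N+2}\wedge\neg\zeta_{N+1}$ starts a thread $t_0,\ldots,t_N$ all
of whose points satisfy $\neg\alpha\wedge\square(\varepsilon\vee\alpha)$.

As $\alpha$ fails at $t_0$, this thread is cut. Take $i\leq i'$ and a plain
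successor $t$ of $t_{i'}$ with greater rank than $t_i$. Then $\alpha$ holds at
$t$, and $t$ is reached from $t_i$ in at most $2N+1$ steps. So $\alpha$ holds at
$t_i$, a contradiction. This proves the claim.

The formula $\sigma(\gamma)$ is equivalent to
$\lozenge(\varepsilon\wedge\lozenge\zeta_{N+1})\wedge\square(\varepsilon\vee\alpha)$,
and $\chi_0$ implies $\alpha$. By the claim,
$\zeta_{N+1}\leftrightarrow\sigma(\gamma)$ therefore holds at every plain point
where $\alpha$ fails. Consider a flagged point satisfying $\square\neg\sigma(x)$.
Then $\alpha$ fails at all its plain successors. Since $\zeta_{N+1}$ implies
$\neg\varepsilon$, the formulas $\sigma(x)$, $\lozenge\zeta_{N+1}$ and
$\lozenge(\neg\varepsilon\wedge\sigma(\gamma))$ have the same value at that point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{threads}]
The trees $\cV_i$ and $\cS_j$ are tame, so only the uncut threads starting at a
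new gate need attention. Such a thread runs through new gates until it ends,
possibly at a dead end, or reaches the gate of some $\cV_i$. This takes at most
$P-1$ steps. If it reaches the gate of $\cV_i$, its remaining part has length less
than $iP$. Its total length is therefore less than $P-1+(P-1)P<N$. So $\cV^j$ is
tame.

Now let the thread start at the gate of $\cV^j$. If it reaches the gate of no
$\cV_i$, its length is at most $P-1<jP$. If it reaches the gate of $\cV_i$, it has
passed through the gate of $\cU^j$, which has rank $j$. The gate of $\cV_i$ has a
plain successor of rank greater than $i$, namely the root of $\cS_i$. As the
thread is uncut, that rank is at most $j$. Hence $i<j$, and the length of the
thread is less than $P-1+(j-1)P<jP$.
\end{proof}

\end{document}
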